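# On the size of polyhedral norms in level regularization with fixed centers for multistage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study level-regularized nested decomposition when the stability functions are norms about fixed centers. Polyhedral norms keep all subproblems linear, and we ask how many inequalities are needed to describe an effective one. For problems with $T\ge3$ stages, $n\ge4$ state variables and bounded Lipschitz data, and for a small tolerance $\epsilon$, the threshold is of order $2^Tn\log(1/\epsilon)$. If the first-stage norm is below the threshold and cuts come from extreme subgradients, then a deterministic instance (of exponential size) requires $(1/\epsilon)^{\Omega(n)}$ iterations, for all level parameters and all choices among optimal trial points. Above the threshold, suitable norms and a simple level rule give an iteration bound that is doubly exponential in $T$ but independent of $n$ and of the number of scenarios.

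**Keywords** Normal solution · Nested decomposition · Level method · Extended formulation · Iteration complexity

## 1 Introduction

Large multistage stochastic linear programs (MSLPs) are usually solved by *nested decomposition* (ND) [5] or by *stochastic dual dynamic programming* (SDDP) [15]. Both descend from Kelley's method [9], which can need a number of iterations exponential in the dimension [14, pp. 158–160]. For two stages there is a classical remedy: level methods with Euclidean projections have iteration bounds that do not involve the dimension [12]. They solve a quadratic program at every iteration, and polyhedral stabilization, which needs only linear programs (LPs), has long been used as a cheaper alternative [13].

In the multistage setting, quadratic terms with moving stability centers are studied in [1, 8]. Van Ackooij, de Oliveira and Song [16] take as trial point the point of least norm in a level set of the cutting-plane model, so that the center can stay at the origin. In their experiments the Euclidean norm achieves more per iteration, but the $\ell_1$ norm has cheaper iterations and does best on the large instances. They leave a complexity analysis and a comparison of stability functions for future work. Their results suggest looking for a polyhedral norm that has a short LP description and the stabilizing effect of the Euclidean norm.

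Existing complexity results do not say whether such a norm exists. Without stabilization of the forward step, Lan [10] gives upper bounds exponential in the state dimension $n$. Zhang and Sun [17] give a lower bound of order $(T/8\epsilon)^{n/2-1}$ for convex problems, and Leclère [11] obtains polynomial dependence on the horizon $T$ under random sampling. Barros, Guigues, Liang and Monteiro [3] remove the dependence on $n$ for deterministic problems by adding quadratic terms to the stage costs. Their bound is doubly exponential in $T$. A dimension-free bound for strongly convex stochastic problems is given in [2]. Both dimension-free results rely on strong convexity, which LP subproblems lack.

We determine the required size up to a constant factor, for fixed centers, bounded Lipschitz data, $n\ge4$ and $\epsilon\le2^{-16}$. At a stage $t\le T-2$ it is
$$\Theta\big(2^{T-t}\,n\log(1/\epsilon)\big)$$
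inequalities, with auxiliary variables allowed.

If a single such stage falls below this size, there is a deterministic instance on which both the lower and the upper bound stay more than $\epsilon$ away from the optimal value for $(1/\epsilon)^{\Omega(n)}$ iterations. The other stages may use any norms, including the Euclidean one. The levels may be chosen with full knowledge of the instance. Unlike the classical example for Kelley's method, the result does not rely on an unfavorable choice among optimal trial points. We do assume that cuts come from extreme subgradients, in the spirit of the basic dual solutions required in [16]. The instance has exponentially many constraints, so the bound is in terms of $n$, $T$ and $\epsilon$ and not of encoding length.

Conversely, the polyhedral approximations of the ball due to Ben-Tal and Nemirovski [4] attain this size. With a suitable level rule they give an iteration bound that depends only on $T$ and $\epsilon$.

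The paper proceeds as follows. Section 2 describes the problems and the algorithm, and Sect. 3 collects three facts about norms. The lower bound is proved in Sect. 4 and the matching construction in Sect. 5. Section 6 lists the questions that remain.

## 2 Preliminaries on multistage linear programs and normal-level decomposition

Let $\xi_1,\dots,\xi_T$ be independent with finite supports, with $\xi_1$ deterministic. As in the implementation of [16], only the state variables $x_t\in\mathbb R^n$ are regularized. Minimizing over the remaining variables of stage $t$ gives a polyhedral convex cost $f_t(x_{t-1},x_t,\xi_t)\in\mathbb R\cup\{+\infty\}$, and every such function arises from an LP. The dynamic programming equations are
$$Q_t(x_{t-1},\xi_t):=\min_{x_t}\ f_t(x_{t-1},x_t,\xi_t)+\mathcal Q_{t+1}(x_t),\qquad \mathcal Q_t(x_{t-1}):=\mathbb E[Q_t(x_{t-1},\xi_t)],\tag{1}$$
with $x_0=0$ and $\mathcal Q_{T+1}=0$. The optimal value is $z^*:=Q_1(0,\xi_1)$. We write $F_t(x,\xi)$ for the domain of $f_t(x,\cdot,\xi)$ and $\|\cdot\|$ for the Euclidean norm. The origin of each state space is placed at its fixed stability center, so states are not restricted in sign.

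We call the problem *normalized* if there are open subsets $U_1,\dots,U_T$ of the ball $\{\|x\|\le2\}$ such that, with $U_0=\{0\}$, the following holds for all $t$, all realizations $\xi$ and all $x,x'\in U_{t-1}$.

- **(A1)** $F_t(x,\xi)$ is a nonempty subset of $U_t$, on which $0\le f_t(x,\cdot,\xi)\le1$.
- **(A2)** For every $x_+\in F_t(x,\xi)$ there is $x'_+\in F_t(x',\xi)$ with $\|x'_+-x_+\|\le3\|x'-x\|$ and $f_t(x',x'_+,\xi)\le f_t(x,x_+,\xi)+3\|x'-x\|$.

Let $\check{\mathcal Q}_{t+1}$ be a cutting-plane model of $\mathcal Q_{t+1}$, and let $\underline Q_t$ be defined by (1) with this model in place of $\mathcal Q_{t+1}$. Put $\psi:=f_t(x_{t-1},\cdot,\xi_t)+\check{\mathcal Q}_{t+1}$. Given a norm $\varphi_t$ and a level $\ell\in\mathbb R\cup\{-\infty\}$, the trial point of [16, (15)–(16)] is any solution of
$$\min_{x_t}\ \varphi_t(x_t)\quad\text{s.t.}\quad\psi(x_t)\le\max\{\ell,\ \min\psi\}.\tag{2}$$
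Since costs are nonnegative, we start the models at zero.

**Algorithm 1** Normal-level nested decomposition [16].

- *Step 0: initialization.* Set $k=1$ and $\check{\mathcal Q}_t=0$ for all $t$.
- *Step 1: forward.* At every node of stages $1,\dots,T-1$, choose a level and solve (2). Solve the last-stage problems. Let $\overline z^k$ be the expected cost of the resulting policy.
- *Step 2: backward.* For $t=T,\dots,2$ and every trial point $x$ of stage $t-1$, choose a subgradient $g_\xi$ of $\underline Q_t(\cdot,\xi)$ at $x$ for each realization $\xi$. Add the cut $\mathbb E[\underline Q_t(x,\xi_t)+\langle g_{\xi_t},\cdot-x\rangle]$ to $\check{\mathcal Q}_t$. Then set $\underline z^k=\underline Q_1(0,\xi_1)$.
- *Step 3: loop.* Stop if $\overline z^k-\underline z^k\le\epsilon$. Otherwise increase $k$ and return to Step 1.

A run *uses extreme subgradients* if every $g_\xi$ is an extreme point of its subdifferential.

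**Remark 1** The levels are unrestricted, so Algorithm 1 includes all the level rules of [16] and the safeguard $\ell=-\infty$. It also includes the perturbed subproblem [16, (17)] for every $\tau>0$. Indeed, a minimizer $\bar x$ of $\max\{\psi,\ell\}+\varphi_t/(2\tau)$ solves (2) with level $\max\{\psi(\bar x),\ell\}$, and the same is true with $\varphi_t^2$ in place of $\varphi_t$. On a deterministic problem, normal-level SDDP with one scenario per forward step generates the same iterates as Algorithm 1.

The *size* of a polyhedral norm $\varphi$ is the least number of inequalities defining a polyhedron whose linear image is the unit ball of $\varphi$. Variables and equations are not counted. The $\ell_1$ and $\ell_\infty$ norms have size $O(n)$. Distinct facets of the unit ball lift to distinct faces of that polyhedron, and a face is determined by its tight inequalities. This standard count (see [7]) shows that the number $M$ of facets satisfies
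$$M\le2^{\operatorname{size}(\varphi)}.\tag{3}$$

## 3 Normal solutions and the geometry of norms

Multiplying a norm by a positive constant does not affect (2). In this section and the next we therefore scale each norm $\varphi$ so that $\max_{\|x\|=1}\varphi(x)=1$, and we call a maximizer $e$ a *contact point*. The first lemma shows that, near the ray through $e$, any norm is much more sensitive to movement along $e$ than to movement across it.

**Lemma 1** *Let $e$ be a contact point of a norm $\varphi$.*

*(a) $\langle e,x\rangle\le\varphi(x)\le\|x\|$ for all $x$.*

*(b) Let $x=\sigma(e+rv)$, where $\sigma\ge0$, $0<r\le1/16$ and $v\perp e$ is a unit vector. If $\lambda>0$, $d\perp e$ and $8r\|d\|\le3\lambda$, then $\varphi(x+\lambda e+d)>\varphi(x)$.*

*Proof* A subgradient $g$ of $\varphi$ at a point $x'$ satisfies $\langle g,\cdot\rangle\le\varphi\le\|\cdot\|$ and $\langle g,x'\rangle=\varphi(x')$. In particular $\|g\|\le1$. For $x'=e$ this forces $g=e$, which proves (a).

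Now take $x'=e+rv$. By (a), $\langle g,e+rv\rangle\ge1$. Hence
$$\|g-e\|^2\le2-2\langle g,e\rangle\le2r\langle g-e,v\rangle\le2r\|g-e\|,$$
so $\|g-e\|\le2r$. Since $\langle g,x\rangle=\varphi(x)$,
$$\varphi(x+\lambda e+d)-\varphi(x)\ge\langle g,\lambda e+d\rangle\ge(1-2r)\lambda-2r\|d\|\ge\tfrac78\lambda-\tfrac34\lambda>0.\qquad\square$$

For the rest of this section and the next, let $n\ge3$ and $m:=n-2$. We need the usual packing bound.

**Lemma 2** *For every integer $K\ge1$ there are $K$ unit vectors in $\mathbb R^{n-1}$ whose pairwise inner products are at most $1-\frac12K^{-2/m}$.*

*Proof* Take a maximal set of unit vectors at mutual distances at least $\delta:=K^{-1/m}$. The balls of radius $\delta$ around them cover the unit sphere. Their projections onto $\mathbb R^m$ therefore cover the unit ball of $\mathbb R^m$. Comparing volumes, the set has at least $\delta^{-m}=K$ elements. □

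It follows that a polyhedral norm with few facets is linear on a cone with many well-separated rays.

**Lemma 3** *Let $\varphi$ be a polyhedral norm with $M$ facets, let $N\ge1$, and let $0<r\le\frac14(MN)^{-2/m}$. There are points $u^1,\dots,u^N$ with $\|u^j\|\le\sqrt2$, and 1-Lipschitz linear functions $\sigma,h_1,\dots,h_N$, such that $\varphi=\sigma$ on $\operatorname{conv}\{0,u^1,\dots,u^N\}$ and*
$$\sigma(u^j)=1,\qquad h_j(u^j)=r,\qquad h_j(u^i)\le0\quad(i\ne j).$$

*Proof* Let $e$ be a contact point and $\theta':=\frac12(MN)^{-2/m}$. Lemma 2 gives $MN$ unit vectors $a\perp e$ with pairwise inner products at most $1-\theta'$. The norm is a maximum of $M$ linear functions, each 1-Lipschitz. One of them, $\sigma$, attains the maximum at $e+a$ for $N$ of these vectors, say $a_1,\dots,a_N$. Put
$$u^j:=\frac{e+a_j}{\varphi(e+a_j)},\qquad h_j(x):=\frac{r\,\varphi(e+a_j)}{\theta'}\,\langle a_j-(1-\theta')e,\ x\rangle.$$
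The stated values are immediate. The bounds on $\|u^j\|$ and on the Lipschitz constant of $h_j$ follow from $1\le\varphi(e+a_j)\le\sqrt2$ and $2r\le\theta'$. Finally, for $x=\sum_j\omega_ju^j$ with $\omega\ge0$ we have $\sigma(x)\le\varphi(x)\le\sum_j\omega_j=\sigma(x)$. □

## 4 A lower bound for polyhedral norms

### 4.1 A family of deterministic instances

Let $T\ge3$ and $N\ge1$. Suppose that $\varphi_1$ has $M$ facets and that $\varphi_2,\dots,\varphi_{T-1}$ are arbitrary norms.

The instance works as follows. The first-stage trial point steps through the rays of Lemma 3, advancing by at most one ray per iteration. These rays may be very close together, but each later stage turns a separation of order $r$ into one of order $\sqrt r$. The last stage therefore sees $N$ well-separated rays. On each of them a different affine piece hides the one piece that would raise the lower bound. Pieces of this kind, which cut off spherical caps, also appear in [14] and [17].

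Define
$$\rho:=(MN)^{-2^{3-T}/m},\qquad r_t:=\tfrac18(\rho/2)^{2^{T-1-t}}\quad(1\le t\le T-1),\qquad\theta:=\tfrac12N^{-2/m},\qquad\beta:=\theta r_{T-1}.$$
Then
$$r_{t-1}=8r_t^2\le\tfrac12r_t,\qquad r_{T-1}\le\tfrac1{16},\qquad r_1\le\tfrac1{32}(MN)^{-2/m},\qquad r_1+\dots+r_{T-2}<\tfrac1{16}.\tag{4}$$

*First stage.* Apply Lemma 3 to $\varphi_1$ with $r=r_1$. Denote the points by $u_1^j$, and let $X_1:=\operatorname{conv}\{0,u_1^1,\dots,u_1^N\}$. Choose a linear function $p$ with distinct values $p_j:=p(u_1^j)$. Number the points so that $p_1<\dots<p_N$, and put $p_{N+1}:=p_N+1$. Define
$$\gamma_0:=w_0(1-4\sigma),\qquad\gamma_j:=w_j(p_{j+1}\sigma-p)\quad(1\le j\le N),\qquad\gamma:=\max\{0,\gamma_0,\dots,\gamma_N\}.$$
The weights are positive and are chosen successively so that
$$w_j(p_{j+1}-p_j)>w_i(p_{i+1}-p_j)\qquad(1\le j<i\le N).\tag{5}$$
In particular $w_1>\dots>w_N$. After multiplying all weights by a small constant, $\gamma$ is 1-Lipschitz and is at most $\beta/32$ on the ball of radius 2. This function will be the second-stage cost.

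The first-stage cost has domain $X_1$ and is
$$f_1(x):=\beta(1-\sigma(x))+\eta\min\Big\{\sum_i\omega_i(p_i-p_1)^2:\ \omega\ge0,\ \sum_i\omega_iu_1^i=x\Big\}.\tag{6}$$
Here $\eta>0$ is so small that $2\eta(p_N-p_1)\le w_N$ and that $f_1$ is 1-Lipschitz and at most 1 on $X_1$.

*Intermediate stages.* For $2\le t\le T-1$, write $x_t=(s,y)\in\mathbb R\times\mathbb R^{n-1}$ in an orthonormal basis whose first vector is a contact point of $\varphi_t$. We call $s$ the *height*. By Lemma 2, choose unit vectors $v_1,\dots,v_N\in\mathbb R^{n-1}$ with pairwise inner products at most $1-\theta$. Put
$$u_t^j:=(1,r_tv_j),\qquad\bar s_t:=1+4(r_1+\dots+r_{t-1})\le\tfrac54,$$
$$X_t:=\Big\{\Big(s,\ r_t\sum_i\omega_iv_i\Big):\ \omega\ge0,\ \sum_i\omega_i\le s\le\bar s_t\Big\}.$$

At stage 2 the cost is $\gamma(x_1)$. The feasible set $F_2(x_1)$ consists of the points of $X_2$ that have a representation $(s,\omega)$ with
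$$s\ge\sigma(x_1),\qquad s\ge\sigma(x_1)+h_i(x_1)-r_1\omega_i\quad(1\le i\le N).\tag{7}$$

At stages $3\le t\le T-1$ the cost is zero. The feasible set $F_t(s',y')$ consists of the points $(s,y)\in X_t$ with
$$s\ge s'+|y'-8r_ty|,\tag{8}$$
where $|\cdot|$ is any polyhedral norm satisfying $\frac12\|\cdot\|\le|\cdot|\le\|\cdot\|$.

*Last stage.* The only feasible state is $x_T=0$. The cost is $\max\{0,H,D_1,\dots,D_N\}$ evaluated at $x_{T-1}=(s,y)$, where
$$H(s,y):=\beta\big(s-\tfrac34\big),\qquad D_j(s,y):=\langle v_j,y\rangle-(1-\theta)r_{T-1}s-\tfrac\beta2.$$
For $\sigma\ge0$ and $i\ne j$ we have
$$D_j(\sigma u_{T-1}^j)=\beta\big(\sigma-\tfrac12\big),\qquad D_i(\sigma u_{T-1}^j)<0,\qquad D_j(s,y)\le\beta\big(s-\tfrac12\big)\ \text{ on }X_{T-1}.\tag{9}$$

**Lemma 4** *The instance is normalized, each $\mathcal Q_t$ is 2-Lipschitz on $U_{t-1}$, and $\beta/4\le z^*\le5\beta/16$.*

*Proof* For $x_1\in X_1$ and $\omega\ge0$, the right-hand sides of (7) are at most $1+r_1<\bar s_2$. On $X_{t-1}\times X_t$, the right-hand side of (8) is at most $\bar s_{t-1}+\frac52r_{t-1}<\bar s_t$. Put $X_T=\{0\}$, and let each $U_t$ be a sufficiently small open neighborhood of $X_t$. These right-hand sides then stay below $\bar s_t$ when the previous state ranges over $U_{t-1}$. Hence
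$$(\bar s_t,0)\in F_t(x)\qquad\text{for all }x\in U_{t-1},\ 2\le t\le T-1,\tag{10}$$
and (A1) follows.

The right-hand sides of (7) and (8) are 2-Lipschitz in the previous state. If that state moves by $\delta$ within $U_{t-1}$, we restore feasibility by keeping $y$ and $\omega$ and replacing $s$ by $\min\{s+2\delta,\bar s_t\}$. Since $\gamma$ is 1-Lipschitz and the last-stage cost is 2-Lipschitz, (A2) holds. Making the same replacement at all later intermediate stages gives a feasible continuation whose last-stage cost is larger by at most $2\beta\delta$. This proves the Lipschitz bound.

By (7) and (8), the height of $x_{T-1}$ is at least $\sigma(x_1)$. So every feasible trajectory costs at least $\beta(1-\sigma(x_1))+\beta(\sigma(x_1)-\frac34)=\beta/4$. The trajectory with $x_1=u_1^1$ and $x_t=(1+r_1,0)$ for $2\le t\le T-1$ is feasible, and it costs at most $\beta/32+\beta(\frac14+r_1)\le5\beta/16$. □

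### 4.2 Analysis of the trial points

We first show that the level has almost no control over the direction of the first-stage trial point.

**Lemma 5** *Let $1\le j\le N$. Suppose that $\check{\mathcal Q}_2$ is the maximum of $0$ and some of $\gamma_0,\dots,\gamma_{j-1}$, including $\gamma_{j-1}$ if $j\ge2$. Let $x$ solve (2) at stage 1, for any level.*

*(a) No piece $\gamma_i$ with $i>j$ is active in $\gamma$ at $x$.*

*(b) If $\sigma(x)>1/4$, then $x=\sigma(x)u_1^j$, and $\gamma_j$ is the only active piece.*

*Proof* Write $\sigma=\sigma(x)$. If $\sigma=0$, then $x=0$ and only $\gamma_0$ is active. So let $\sigma>0$, and put $x':=\sigma u_1^j$ and $\Delta:=p(x)-p_j\sigma$.

The points $x$ and $x'$ have the same norm $\varphi_1$. We must have $\psi(x)\le\psi(x')$, since otherwise a slightly smaller multiple of $x'$ would be feasible for (2) and better than $x$. Let $\omega$ attain the minimum in (6) at $x$. Then $\sum_i\omega_i=\sigma$ and $\sum_i\omega_i(p_i-p_j)=\Delta$. Expanding the squares around $p_j$ gives
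$$0\ge\psi(x)-\psi(x')\ge\eta\sum_i\omega_i(p_i-p_j)^2+2\eta(p_j-p_1)\Delta+\big[\check{\mathcal Q}_2(x)-\check{\mathcal Q}_2(x')\big].\tag{11}$$
The bracket is nonnegative, because $\gamma_0(x')=\gamma_0(x)$ and $\gamma_i(x')\le0$ for $1\le i<j$. If $\Delta>0$, the first term in (11) is positive and the second is nonnegative, which is impossible. Hence $\Delta\le0$. For $i>j$, (5) now gives
$$\gamma_i(x)=w_i(p_{i+1}-p_j)\sigma-w_i\Delta<w_j(p_{j+1}-p_j)\sigma-w_j\Delta=\gamma_j(x),$$
which proves (a).

If $\sigma>1/4$, then $\check{\mathcal Q}_2(x')=0$. Moreover $\check{\mathcal Q}_2(x)\ge-2\eta(p_j-p_1)\Delta$. This is trivial for $j=1$, and for $j\ge2$ it follows from $\gamma_{j-1}(x)=-w_{j-1}\Delta$ and the choice of $\eta$. So (11) forces $\omega_i=0$ for $i\ne j$, that is, $x=x'$. At this point $\gamma_j>0$, while $\gamma_i\le0$ for $0\le i<j$. Together with (a), this proves (b). □

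Next we show that normal solutions carry the ray from stage to stage without error. As in finite perturbation of convex programs [6], the reason is that a sharp minimum survives a small change of objective.

**Lemma 6** *Let $2\le t\le T-1$, $1\le j\le N$ and $\sigma\in[0,1]$. Then $\sigma u_t^j$ is the unique minimizer of $\varphi_t$ on $F_t(\sigma u_{t-1}^j)$.*

*Proof* The point is feasible, with $\omega_j=\sigma$ and all other weights zero. Write an arbitrary feasible point as $\sigma u_t^j+(\lambda,d)$. By (7) and (8), $\lambda\ge0$. We claim that $8r_t\|d\|\le3\lambda$.

For $t\ge3$, (8) and $r_{t-1}=8r_t^2$ give $\lambda\ge8r_t|d|\ge4r_t\|d\|$.

For $t=2$, (7) gives $r_1(\sigma-\omega_j)\le\lambda$, and we also have $\sum_i\omega_i\le\sigma+\lambda$. Hence $|\sigma-\omega_j|\le\lambda/r_1$ and $\sum_{i\ne j}\omega_i\le2\lambda/r_1$. It follows that $\|d\|\le3r_2\lambda/r_1=3\lambda/(8r_2)$.

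This proves the claim. If $\lambda=0$, then $d=0$. If $\lambda>0$, Lemma 1(b) shows that the point has a strictly larger norm. □

### 4.3 Complexity analysis

**Theorem 1** *Let $n\ge3$ and $T\ge3$, and let $\varphi_1,\dots,\varphi_{T-1}$ be norms on $\mathbb R^n$. Suppose that $\varphi_{t_0}$ is polyhedral with $M$ facets for some $t_0\le T-2$. Let $\epsilon>0$ and the integer $N\ge1$ satisfy*
$$N\,(MN)^{2^{t_0+1-T}}\le(256\,\epsilon)^{-(n-2)/2}.\tag{12}$$
*Then there is a deterministic normalized problem, with 2-Lipschitz cost-to-go functions, on which every run of Algorithm 1 that uses extreme subgradients satisfies*
$$\underline z^k<z^*-\epsilon\qquad\text{and}\qquad\overline z^k>z^*+\epsilon\qquad\text{for }k=1,\dots,N.$$
*This holds for all level parameters and all choices of solutions of (2).*

*Proof* Suppose first that $t_0=1$, and take the instance of Sect. 4.1. Condition (12) says that $\epsilon\le\beta/8$. We say that the models are *in position $j$* if

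- $\check{\mathcal Q}_2$ is the maximum of $0$ and some of $\gamma_0,\dots,\gamma_{j-1}$, including $\gamma_{j-1}$ if $j\ge2$;
- $\check{\mathcal Q}_t=0$ for $3\le t\le T-1$;
- $\check{\mathcal Q}_T$ is the maximum of $0$ and some of $D_1,\dots,D_{j-1}$.

Initially they are in position 1. Consider an iteration $k$ that starts in position $j\le N$. We show that it ends in position $j$ or $j+1$ and that $\overline z^k\ge\beta/2$. Let $x_1,\dots,x_{T-1}$ be its trial points, and put $\sigma:=\sigma(x_1)$.

At a stage $2\le t\le T-1$, the stage cost is constant on the feasible set and the model is nonnegative. Therefore every feasible point at which $\check{\mathcal Q}_{t+1}$ vanishes satisfies the constraint in (2), whatever the level. Note also that an extreme subgradient of a maximum of affine functions yields one of its active pieces as the cut.

*Case 1: $\sigma>1/4$.* Lemma 5 gives $x_1=\sigma u_1^j$. By (9), $\check{\mathcal Q}_{t+1}$ vanishes at $\sigma u_t^j$ for $2\le t\le T-1$. Lemma 6 then gives $x_t=\sigma u_t^j$, successively in $t$. At $x_{T-1}$ we have $H<D_j$, and $D_i<0$ for $i\ne j$. So the new cut for $\mathcal Q_T$ is $0$ or $D_j$. Moreover,
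$$\overline z^k\ge\beta(1-\sigma)+\beta\big(\sigma-\tfrac12\big)=\tfrac\beta2.$$

*Case 2: $\sigma\le1/4$.* Here $\overline z^k\ge f_1(x_1)\ge3\beta/4$. Put $s_1:=\sigma$, and let $s_t$ be the height of $x_t$ for $t\ge2$. As long as $s_{t-1}\le1$, the point $(s_{t-1}+r_{t-1},0)$ is feasible at stage $t$, and the model vanishes there. By Lemma 1(a),
$$s_t\le\varphi_t(x_t)\le s_{t-1}+r_{t-1}.$$
Induction and (4) give $s_{T-1}<1/2$. By (9), $H$ and all the $D_i$ are negative at $x_{T-1}$. So the new cut for $\mathcal Q_T$ is $0$.

In both cases the updated model $\check{\mathcal Q}_T$ vanishes at $(\bar s_{T-1},0)$. Going backward and using (10), we find that $\underline Q_t=0$ on the open set $U_{t-1}$ for $3\le t\le T-1$, so these stages produce the zero cut. In the same way $\underline Q_2=\gamma$ on $U_1$. By Lemma 5, the cut for $\mathcal Q_2$ is $\gamma_j$ in Case 1, and it is one of $0,\gamma_0,\dots,\gamma_j$ in Case 2. The models thus end in position $j$ or $j+1$.

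Each of the first $N$ iterations therefore starts in a position $j\le N$. It satisfies $\overline z^k\ge\beta/2$ and
$$\underline z^k\le f_1(u_1^1)+\gamma(u_1^1)\le\beta/32.$$
By Lemma 4, both bounds differ from $z^*$ by more than $\beta/8\ge\epsilon$.

If $t_0>1$, build the instance with $T-t_0+1$ stages for the norms $\varphi_{t_0},\dots,\varphi_{T-1}$. Precede it by $t_0-1$ stages with state $0$ and cost $0$. The additional cuts are constants, and neither bound changes. □

**Remark 2** For the $\ell_1$ norm, $M=2^n$. With only three stages, (12) then allows
$$N=\big\lfloor\tfrac12(512\,\epsilon)^{-(n-2)/3}\big\rfloor.$$
So no level rule frees the $\ell_1$ variant of [16] from the curse of dimensionality. As $T$ grows, the exponent of $1/\epsilon$ allowed by (12) tends to $n/2-1$, the exponent obtained in [17] without stabilization.

## 5 Polyhedral norms of matching size

### 5.1 Choice of norms and level parameters

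Ben-Tal and Nemirovski [4, Theorem 1.1] prove the following for the Euclidean unit ball $B$ of $\mathbb R^n$. For every $\zeta\in(0,1]$ there is a polytope $P$ with $B\subseteq P\subseteq(1+\zeta)B$ that is the projection of a polyhedron with $O(n\log(2/\zeta))$ variables and inequalities. The norm $\varphi$ with unit ball $P\cap(-P)$ then has size $O(n\log(2/\zeta))$ and satisfies $(1-\zeta)\|\cdot\|\le\varphi\le\|\cdot\|$.

Fix $\epsilon\in(0,1]$ and put $q:=2^{-12}\epsilon$. We use norms with
$$(1-\zeta_t)\|\cdot\|\le\varphi_t\le\|\cdot\|,\qquad\zeta_t:=q^{2^{T-t+1}},\tag{13}$$
and at every node of stage $t$ we take the level
$$\ell:=\min\psi+\kappa_t,\qquad\kappa_t:=2^{t-T-3}\epsilon.\tag{14}$$
This rule costs one more LP per node and needs no upper bound estimate.

### 5.2 Complexity analysis

Let $\nu$ be a node of stage $t$ with parent $\nu^-$. The parent of the root has state $0$. In the forward step of iteration $k$, let $x_\nu^k$ be the trial point at $\nu$, let $\psi_\nu^k$ be the function $\psi$, and let $V_\nu^k:=\min\psi_\nu^k$. For $t<T$, let $W_\nu^k$ be the conditional expectation of $V^k$ over the children of $\nu$. The models lie between $0$ and the cost-to-go functions, so $0\le V_\nu^k\le T$ and $0\le W_\nu^k\le T-1$.

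Put $L_{T+1}:=0$ and $L_t:=3(1+L_{t+1})$, so that $L_t+1\le4^{T-t+1}$. If $\check{\mathcal Q}_{t+1}$ is $L_{t+1}$-Lipschitz, then (A2) makes $\underline Q_t(\cdot,\xi)$ $L_t$-Lipschitz on the open set $U_{t-1}$. By backward induction, every model $\check{\mathcal Q}_t$ is $L_t$-Lipschitz.

The next lemma says that, given the parent state, two numbers almost determine the trial point. It loses a square root per stage, as does the analysis in [3]. Its proof is in Appendix A.

**Lemma 7** *Consider a normalized problem, and assume (13) and (14). Let $\nu$ be a node of stage $t<T$, let $i<k$, and let $\delta\ge\zeta_t$. If*
$$\|x_{\nu^-}^i-x_{\nu^-}^k\|\le\delta,\qquad|V_\nu^i-V_\nu^k|\le\delta,\qquad\big|\,\|x_\nu^i\|-\|x_\nu^k\|\,\big|\le\delta,$$
*then $\|x_\nu^i-x_\nu^k\|^2\le A_t\delta$, where $A_t:=2^{12}8^{T-t}/\epsilon$.*

**Theorem 2** *Let $T\ge2$ and $\epsilon\in(0,1]$. On every normalized problem, Algorithm 1 with norms satisfying (13), the levels (14) and arbitrary subgradients stops within*
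$$K:=\big\lceil(2T/\zeta_1)^{2T+1}\big\rceil$$
*iterations, where $\zeta_1=(2^{-12}\epsilon)^{2^T}$.*

*Proof* Let $\nu$ be a node of stage $t<T$. Consider the numbers $V_\mu^k$ and $\|x_\mu^k\|$ for all nodes $\mu$ on the path from the root to $\nu$, together with $W_\nu^k$. Round them down to multiples of $\zeta_1$, and call the resulting list the *record* of $\nu$ at iteration $k$. It has at most $2T-1$ entries, all in $[0,T]$. Hence $\nu$ has at most $S:=(2T/\zeta_1)^{2T-1}$ different records.

Put $\delta_t:=8A_tq^{2^{T-t}}$ for $0\le t<T$. For $t\ge1$ we have
$$\delta_t^2=A_t\delta_{t-1},\qquad\delta_{t-1}\ge\zeta_t\ge\zeta_1,\qquad\delta_t\ge\zeta_1,\qquad(L_{t+1}+1)\delta_t\le\kappa_t.$$
The last inequality follows from $18+6j\le12\cdot2^j$ with $j=T-t\ge1$.

Suppose that $\nu$ has the same record at iterations $i<k$. Applying Lemma 7 along the path from the root gives $\|x_\nu^i-x_\nu^k\|\le\delta_t$. The cut generated at $x_\nu^i$ has value at least $W_\nu^i$ there. So the model used in the forward step of iteration $k$ satisfies
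$$\check{\mathcal Q}_{t+1}(x_\nu^k)\ge W_\nu^i-L_{t+1}\delta_t\ge W_\nu^k-\kappa_t.$$
Together with (14), this gives
$$R_\nu^k:=f_t(x_{\nu^-}^k,x_\nu^k,\xi_\nu)+W_\nu^k-V_\nu^k\le2\kappa_t.$$
Thus $R_\nu^k\le2\kappa_t$ for all but at most $S$ iterations, and $R_\nu^k\le T$ always.

Let $\pi_\nu$ be the probability of $\nu$. Summing over the non-leaf nodes, the terms $V$ and $W$ telescope, as in the gap identity of [11]:
$$\overline z^k-\underline z^k\le\overline z^k-V_{\rm root}^k=\sum_\nu\pi_\nu R_\nu^k.$$
If $K$ iterations are performed, their gaps therefore add up to at most
$$2K\sum_{t<T}\kappa_t+T^2S\le\frac{K\epsilon}4+\frac{K\epsilon}4.$$
So one of these gaps is at most $\epsilon$. □

The two theorems locate the threshold.

**Corollary 1** *There is an absolute constant $C$ such that the following holds for $n\ge4$, $T\ge3$ and $0<\epsilon\le2^{-16}$.*

*(a) Suppose that $\operatorname{size}(\varphi_t)\le\frac1{32}\,2^{T-t}n\log_2(1/\epsilon)$ for some $t\le T-2$. Then, on some deterministic normalized problem, every run of Algorithm 1 that uses extreme subgradients takes more than $\epsilon^{-n/24}$ iterations.*

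*(b) There are norms with $\operatorname{size}(\varphi_t)\le C\,2^{T-t}n\log_2(1/\epsilon)$ for all $t$ such that Algorithm 1 with rule (14) stops, on every normalized problem, within a number of iterations that depends only on $T$ and $\epsilon$.*

*Proof* (a) The right-hand side of (12) is at least $\epsilon^{-n/8}$. By (3), $M^{2^{t+1-T}}\le\epsilon^{-n/16}$. For $N=\lfloor\epsilon^{-n/24}\rfloor$ we have $N^{1+2^{t+1-T}}\le N^{3/2}\le\epsilon^{-n/16}$. So (12) holds with $t_0=t$.

(b) Take the norms of Sect. 5.1 with $\zeta=\zeta_t$, and apply Theorem 2. □

### 5.3 General comments

The factor $2^{T-t}$ is not caused by Lipschitz constants growing over the horizon, since all cost-to-go functions in Theorem 1 are 2-Lipschitz. It also cannot be seen in two-stage problems. By Theorem 2, a norm of size $O(n\log(1/\epsilon))$ gives a dimension-free bound for $T=2$. By Corollary 1(a), the same first-stage norm loses this property once $T$ exceeds an absolute constant, even if every later stage uses the Euclidean norm.

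The shortest horizon in the SDDP experiments of [16] is $T=25$. For this horizon, Corollary 1(a) applies to every first-stage norm with at most $2^{19}n\log_2(1/\epsilon)$ inequalities. This is a worst-case statement, and it is compatible with the good performance of the $\ell_1$ norm observed there.

## 6 Conclusions

With fixed centers, normal-level decomposition can have linear subproblems and a dimension-free iteration bound at the same time. With extreme subgradients and small $\epsilon$, this requires a norm of size $\Theta(2^{T-t}n\log(1/\epsilon))$ at each stage $t\le T-2$. In particular, no family of norms of size polynomial in $n$, $T$ and $\log(1/\epsilon)$ has such a guarantee for all horizons. The iteration bound of Theorem 2 serves to locate the threshold and is far too large for practical use.

Several cases remain outside Theorem 1. It does not cover moving stability centers, polyhedral stability functions that are not increasing functions of a norm, or cuts built from non-extreme subgradients. It also gives no bound on the size of the norm at stage $T-1$. Finally, it would be interesting to know whether the threshold persists on instances whose own description has polynomial size.

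## Appendix A: Proof of Lemma 7

We drop the index $\nu$. Put $\Delta:=(L_t+1)\delta$ and $a:=5\Delta/\kappa_t$. Then $a\ge20\delta$ and $25a\le A_t\delta$, so it suffices to show that $\|x^i-x^k\|\le5\sqrt a$. All states have norm at most 2, so we may assume that $a\le1$.

The models only increase from iteration $i$ to iteration $k$. By (A2) there is therefore a point $x'$, feasible at iteration $i$, with $\|x'-x^k\|\le3\delta$ and
$$\psi^i(x')\le\psi^k(x^k)+L_t\delta\le V^k+\kappa_t+L_t\delta\le V^i+\kappa_t+\Delta.$$
Move $x'$ toward a minimizer of $\psi^i$ by the fraction $\Delta/(\kappa_t+\Delta)$ of their distance. By convexity, the resulting point $x$ satisfies $\psi^i(x)\le V^i+\kappa_t$. Moreover,
$$\|x-x^k\|\le3\delta+4\Delta/\kappa_t\le a.$$

The midpoint of $x$ and $x^i$ is feasible for (2) at iteration $i$. Hence (13) gives
$$\|x+x^i\|\ge2\varphi_t(x^i)\ge2(1-\delta)\|x^i\|.$$
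We also have $\|x\|\le\|x^i\|+a+\delta$. The parallelogram law now yields
$$\|x-x^i\|^2\le2\big(\|x\|^2-\|x^i\|^2\big)+8\delta\|x^i\|^2\le8(a+\delta)+32\delta\le10a.$$
Therefore $\|x^i-x^k\|\le a+\sqrt{10a}\le5\sqrt a$. □
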